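# Continuous Local Regression at the Topological Limit: $d+1$ Active Models with $d^{1/2+o(1)}$-Lipschitz Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how stably local models on $\mathbb R^d$ can be blended when each query consults as few of them as possible. If the models live on patches of diameter at most 1, continuity forces some query to use $d+1$ models. Separately, the weights must have $\ell_2\to\ell_1$ Lipschitz constant $\Omega(\sqrt d)$, however many are active. Standard simplicial interpolation uses $d+1$ models, but its constant is of order $d$. We prove that, for all sufficiently large $d$, there exist weights with at most $d+1$ active models at every query and Lipschitz constant $d^{1/2+o(1)}$. The patch size may follow any 1-Lipschitz bandwidth function, and the bound scales accordingly. This gives density-adaptive, exactly interpolating regression on arbitrary point sets, with no general position assumption. The result is an existence theorem; we do not give an efficient algorithm.

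## 1 Introduction

Local regression replaces one large model by many small ones, and answers a query with a weighted average of the nearby models. The cost of a query depends on how many weights are nonzero. The stability of the answer depends on how quickly the weights change.

Han, Ye and Phillips (2022) proposed a local kernel ridge regression (KRR) in which the $j$th nearest model has weight proportional to $r_k-r_j$, where $r_j$ is its distance from the query. With $k=d+2$, at most $d+1$ models are active. The weights are continuous for model points in general position, but their Lipschitz bound deteriorates when $d+2$ model points are nearly equidistant from a query. This raises a basic question: is instability the price of using so few models?

We ask for three things at once. First, each model should be used only on a patch no larger than a prescribed local bandwidth $h(x)$. Second, at most $d+1$ models should be active, which is the minimum that topology allows. Third, the weights should change at a rate close to $\sqrt d/h(x)$, which is the minimum even with unlimited active models. Theorem 4.5 achieves all three for large $d$, losing only the factor
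$$K_d=\exp\big(C\sqrt{\log d}\,(\log\log d)^{3/2}\big)=d^{o(1)}.$$
The best earlier rate we know for $d+1$ active models is of order $d/h$, even for constant $h$.

The difficulty is that no model can be spared. A random construction has exponentially many places where a tie could occur. With $d+1$ models, a near-tie of width $\epsilon$ occurs at each place with probability about $\epsilon$, so very narrow near-ties are everywhere. We do not try to widen them all. We show that they lie near a sparse set, and then compose the weights with a map of $\mathbb R^d$ that slows the query down near that set.

## 2 Background and Related Work

**Simplicial interpolation.** Barycentric coordinates use $d+1$ vertices, and Belkin et al. (2018) studied them as an interpolating learner. In the Freudenthal–Kuhn triangulation (Kuhn, 1960) they are the gaps between sorted coordinates. At unit diameter the grid spacing is about $d^{-1/2}$, so the $\ell_2\to\ell_1$ Lipschitz constant is of order $d$. Choudhary et al. (2020) conjectured that the closely related Coxeter triangulations have simplices of asymptotically optimal quality.

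**Lipschitz partitions of unity.** Without a limit on the number of active weights, random partitions attain $O(\sqrt d)$ (Charikar et al., 1998). They underlie the $O(\sqrt d)$ extension theorem of Lee and Naor (2005); see also Naor (2021).

Alternatively, one can turn a cover into weights by taking distances to the complements of its sets (Johnson et al., 1986; Basso, 2023; Licht, 2023). The resulting bounds are at least of the order of the reciprocal of the Lebesgue number. At multiplicity $d+1$ and unit diameter, that number is $O(\log d/d)$ (Dunkelman et al., 2020; Vander Woude et al., 2023). So even an optimal cover gives nothing better than $d/\log d$ by this route.

**Ideas we build on.** Our starting point is a family of Gaussian–Voronoi diagrams (Gusakova et al., 2022). The perturbation step is in the spirit of quantitative transversality (Donaldson, 1996) and sliver exudation (Cheng et al., 2000). The slowing map draws on the twisting of Nash (1954) and on snowflake embeddings (David and Toro, 1999). In each step, our task is to control the dependence on $d$.

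**Notation and tools.** Throughout, $d$ exceeds an absolute constant, $\Lambda=\log d$, and $C,c>0$ are absolute constants that may change from line to line. We write $\mathrm{Lip}_xf$ for the limit of the Lipschitz constants of $f$ on balls shrinking to $x$. The singular values of a matrix $A$ with $d$ columns are the $d$ square roots of the eigenvalues of $A^TA$. We use three standard tools.

- *Local lemma* (Erdős and Lovász, 1975). Suppose each of finitely many events has probability at most $p$ and is independent of all but $D$ others. If $ep(D+1)\le1$, then with positive probability none occurs.
- *Kirszbraun's theorem* (1934). A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- *Gaussian estimates* (see Vershynin, 2018). A 1-Lipschitz function of a standard Gaussian vector exceeds its mean or median by $t$ with probability at most $e^{-t^2/2}$. An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$ and expected least singular value at least $\sqrt a-\sqrt b$.

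## 3 Blending $d+1$ Local Models

Let $h:\mathbb R^d\to[0,\infty)$ be a 1-Lipschitz bandwidth. Until the end of the proof of Theorem 4.5, we assume $0<\inf h\le\sup h<\infty$ and construct weights on an arbitrary fixed ball. Each of the finitely many steps is performed on a larger ball than the next step needs, and "every $x$" refers to that ball. No constant depends on the ball or on $h$.

### 3.1 Constructing the Weights

**Scale.** Appendix A constructs a $C^2$ function $\sigma$ with
$$\tfrac12h\le\sqrt d\,\Lambda^{20}\sigma\le2h,\qquad|\nabla\sigma|\le Cd^{-1/2}\Lambda^{-20},\qquad\|D^2\sigma\|\le1/\sigma.\tag{1}$$
Set $R=\sqrt d\,\Lambda$, $\ \nu=\lceil d\Lambda^{-7}\rceil$ and $\lambda=\sqrt d\,\Lambda^{-8}$.

**Sites.** For each *color* $t\in\{0,\dots,d\}$ we choose sites $a\in\mathbb R^d$ with heights $G_a\in\mathbb R$. The offset and the score of a site are
$$\xi_a(x)=\frac{a-x}{\sigma(x)},\qquad s_a(x)=G_a-\tfrac12|\xi_a(x)|^2-d\log\sigma(x).$$
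Only the *eligible* sites, those with $|\xi_a(x)|\le3R/4$, compete at $x$. The *deficit* of an eligible site is the best score in its color minus its own score. A *contender* is a site of deficit at most 2. By (1), wherever $|\xi_a|\le2R$,
$$\sigma\nabla s_a=\xi_a+(|\xi_a|^2-d)\nabla\sigma,\qquad\sigma|\nabla s_a|\le d/2,\qquad\sigma^2\|D^2s_a\|\le d^2.\tag{2}$$

**Gaps.** We perturb the scores slightly. Then we let $w_t(x)$ be the best score of color $t$ minus the second best, capped at 1. This is the rank-based weight with $k=2$, used once in each color. The perturbation ensures that $w=(w_0,\dots,w_d)$ never vanishes.

**Slowing the query.** The vector $w/|w|$ moves quickly only where $|w|$ is small. We construct a map $P$, close to the identity, that has a small derivative whenever $|w(P(x))|$ is small. Then we put
$$u(x)=\frac{w(P(x))}{|w(P(x))|}.$$

### 3.2 Evaluating the Blend

A *patch* of color $t$ is a connected component $U$ of $\{u_t>0\}$. Its weight is $p_U=u_t^2\mathbf 1_U$. Given a local model $\mu_U$ for each patch, the prediction is
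$$\mu(x)=\sum_Up_U(x)\,\mu_U(x).$$
The weights are nonnegative and sum to 1, and at most one weight of each color is nonzero.

## 4 Properties of the Blend

We establish three properties.

1. The weights are local and stable (Section 4.1).
2. The blend interpolates arbitrary data (Section 4.2).
3. Neither the count $d+1$ nor the exponent $1/2$ can be lowered (Section 4.3).

### 4.1 Continuity of the Weights

Lemmas 4.1, 4.2 and 4.4 are proved in Appendices A, B and C.

**Well-spread sites.** A *pairing* $I$ consists of two distinct sites $a_t,b_t$ for each color $t$ in some set of colors. It is *full* if it omits no color. Let $F_I=(s_{a_t}-s_{b_t})_t$. The order within a pair affects only signs, so we do not distinguish pairings that differ only in this order.

**Lemma 4.1.** *The sites can be chosen so that the following hold at every $x$.*

*(a) There are at most $d\Lambda^3$ contenders, and each has $|\xi_a(x)|\le0.6R$.*

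*(b) For each pairing $I$ of contenders at $x$, there is a matrix $A$ with $\|A\|\le R$ and $\|\sigma(x)DF_I-A\|\le\lambda/10$ on $B(x,\sigma(x))$. If $I$ omits at most $\nu$ colors, then $A$ has at most $2\nu$ singular values below $\lambda$.*

*(c) At most $\Lambda^{Cd}$ pairings consist of contenders at a common point of $B(x,\sigma(x)/\Lambda)$.*

**Limiting the depth of near-ties.** Let $N(x,\rho)$ be the set of sites with deficit at most $\rho$ at $x$. Call $x$ a *$\rho$-tie* if $N(x,\rho)$ contains at least two sites of every color.

**Lemma 4.2.** *One can add to each score a $C^2$ function $\beta_a$, with $|\beta_a|\le d^{-2}$ and $\sigma|\nabla\beta_a|\le d^{-2}$, so that the new scores satisfy the following.*

*(a) There are no $e^{-C\Lambda^3}$-ties.*

*(b) For some $\bar\rho\in[e^{-C\Lambda\log^2\Lambda},d^{-3}]$, every $\bar\rho$-tie $x$ has $|N(x,\bar\rho)|\le2(d+1)+\nu$.*

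In the rest of this section the scores are perturbed, but "contender" keeps its original meaning. Lemma 4.1(b) remains true with error $\lambda/5$.

Near any $x$, the map $w$ is a continuous selection from finitely many maps $F_I$ padded with ones, where $I$ pairs contenders at $x$. Hence $\mathrm{Lip}_xw\le2R/\sigma(x)$. Writing $g=|w|/(2R)$, we obtain
$$\mathrm{Lip}_x\,g\le\frac1{\sigma(x)},\qquad\mathrm{Lip}_x\frac w{|w|}\le\frac1{\sigma(x)g(x)},\qquad g\ge\epsilon_*:=e^{-C\Lambda^3}.\tag{3}$$

The next lemma says that $g$ is small only near a sparse set, and very small only near a much sparser one. Put $\theta_1=\Lambda^{-14}$ and $\theta_2=\bar\rho/d^2$.

**Lemma 4.3.** *There are finite sets $S_1,S_2$ such that, for $i=1,2$,*
$$g(x)\le\theta_i\quad\Longrightarrow\quad\mathrm{dist}(x,S_i)\le3\Lambda^{10}g(x)\sigma(x).$$
*Every ball $B(x,\theta_1\sigma(x))$ contains at most $\Lambda^{Cd}$ points of $S_1$. Every ball $B(x,\theta_2\sigma(x))$ contains at most $\exp(d\Lambda^{-3})$ points of $S_2$.*

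*Proof.* Give each $x$ with $g(x)\le\theta_1$ the ball of radius $\varrho(x)=\Lambda^{10}g(x)\sigma(x)$. Choose a maximal disjoint family of these balls, processing dyadic classes of radii from small to large, and let $S_1$ be the set of centers. Each such $x$ is within $3\varrho(x)$ of a center $x'$ with $\varrho(x')\le2\varrho(x)$, and hence with $g(x')\le3g(x)$. So the distance bounds hold with $S_2=S_1\cap\{g\le3\theta_2\}$.

For $x\in S_1$, let $I(x)$ consist of the two best sites in each color with $w_t(x)<1$. It omits at most $|w(x)|^2\le\nu$ colors, and $|F_{I(x)}(x)|\le2Rg(x)$.

Fix one of the balls in the statement, and rescale so that $\sigma=1+o(1)$ on it. Consider the centers in this ball that share a pairing $I$, and take one matrix $A$ for $I$ from Lemma 4.1(b). The difference $e=x-x'$ of two of these centers satisfies $|e|\ge\frac12\Lambda^{10}(g(x)+g(x'))$. Therefore
$$|Ae|\le3R\,(g(x)+g(x'))+\tfrac14\lambda|e|\le\tfrac12\lambda|e|.$$
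Project onto the span of the right singular vectors with singular values below $\lambda$. The projection of $e$ has length at least $|e|/2\ge\epsilon_*$, and the span has dimension at most $2\nu$. So at most $(C/\epsilon_*)^{2\nu}\le\exp(Cd\Lambda^{-4})$ centers in the ball share a pairing. Lemma 4.1(c) now gives the count for $S_1$.

For $S_2$, fix a point $x_0\in S_2$ in the ball. At points of $S_2$, all gaps are at most $6R\theta_2\le\bar\rho/2$. By (2), deficits vary by at most $\bar\rho/2$ across the ball. Thus $x_0$ is a $\bar\rho$-tie, and every pairing that occurs is full and contained in $N(x_0,\bar\rho)$. By Lemma 4.2(b), it is obtained from this set by deleting at most $\nu$ sites. There are at most $d^{C\nu}$ such pairings, which proves the count. □

**Slowing down near a sparse set.** The following lemma is the main geometric step. It does not refer to sites or scores.

**Lemma 4.4.** *Let $r:\mathbb R^d\to(0,\infty)$ be $(\sqrt d\,\Lambda)^{-1}$-Lipschitz. Let $m$ be an integer with $d\Lambda^{-4}\le m\le cd$, let $M\ge2$ satisfy $M^m\le d^d$, and let $e^{-\Lambda^4}\le\epsilon\le1/d$. Suppose $S$ is finite and every ball $B(x,r(x))$ contains at most $M^m$ of its points. Then there is a map $P:\mathbb R^d\to\mathbb R^d$ with $|P(x)-x|\le r(x)$ and*
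$$\mathrm{Lip}_xP\le(M\Lambda)^C\epsilon^{-Cm/d}\,\min\Big\{1,\ \frac{\mathrm{dist}(P(x),S)}{r(x)}+\epsilon\Big\}.$$

We can now prove the main result.

**Theorem 4.5.** *There are absolute constants $C,d_0$ with the following property. Let $d\ge d_0$, let $h:\mathbb R^d\to[0,\infty)$ be any 1-Lipschitz function, and let $K_d=\exp(C\sqrt{\log d}\,(\log\log d)^{3/2})$. Then there is a map $u:\{h>0\}\to[0,1]^{d+1}$ with $|u|=1$ such that*

*(a) any two points $x,x'$ in the same patch satisfy $|x-x'|\le h(x)$;*

*(b) $\mathrm{Lip}_xu\le K_d\sqrt d/h(x)$ at every $x$.*

*Consequently, at most $d+1$ of the weights $p_U(x)$ are nonzero. As a map into $\ell_1$, the weight vector $p=(p_U)_U$ satisfies*
$$\mathrm{Lip}_x\,p\le2K_d\sqrt d/h(x).$$

*Proof.* First work under the assumptions of Section 3. Apply Lemma 4.4 twice.

- For $S_1$, use $r=\theta_1\sigma$, $\ \epsilon=\theta_2$, $\ m=\lceil d/\sqrt{\Lambda\log\Lambda}\rceil$ and $M=\Lambda^{Cd/m}$. Since $\log(1/\theta_2)\le C\Lambda\log^2\Lambda$, the factor in the lemma is at most $\exp(C\sqrt\Lambda\log^{3/2}\Lambda)$.
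- For $S_2$, use $r=\theta_2\sigma$, $\ \epsilon=\epsilon_*$, $\ m=\lceil d\Lambda^{-3}\rceil$ and $M=e$. The factor is at most $\Lambda^C$.

Call the resulting maps $P_1$ and $P_2$. By Lemma 4.3 and $g\ge\epsilon_*$, there is $K\le\exp(C\sqrt\Lambda\log^{3/2}\Lambda)$ with
$$\mathrm{Lip}_xP_1\le K\Big(\frac{g(P_1x)}{\theta_1}+\theta_2\Big),\qquad\mathrm{Lip}_xP_2\le K\min\Big\{1,\frac{2g(P_2x)}{\theta_2}\Big\}.$$
Let $P=P_2\circ P_1$. By (3), $g(P_1x)\le g(Px)+2\theta_2$. Hence
$$\mathrm{Lip}_xP\le K^2\,\frac{g(Px)+3\theta_2}{\theta_1}\min\Big\{1,\frac{2g(Px)}{\theta_2}\Big\}\le\frac{7K^2}{\theta_1}\,g(Px).$$
For $u=(w/|w|)\circ P$, the factor $g(Px)$ cancels the denominator in (3). So $\mathrm{Lip}_xu\le14K^2/(\theta_1\sigma(x))$, and (b) follows from (1).

Where $u_t>0$, the best site of color $t$ at $P(x)$ is unique and locally constant. It is therefore a single site $a$ throughout a patch. Every point of the patch has $|x-a|\le2R\sigma(x)\le4\Lambda^{-19}h(x)$. Since $h$ is 1-Lipschitz, this gives (a).

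For general $h$, apply this construction to $\min(h,j)+1/j$ on $B(0,j)$. By Arzelà–Ascoli, a subsequence of the resulting maps converges locally uniformly on $\{h>0\}$, and (b) passes to the limit. Two points in a patch of the limit are joined by a compact path on which $u_t>0$. The approximating maps eventually have positive $t$th coordinate on that path, so (a) passes to the limit too.

Finally, along any segment in $\{h>0\}$ we have $\sum_U|p_U'|=2\sum_tu_t|u_t'|\le2|u'|$ almost everywhere. □

### 4.2 The Blend Interpolates the Data

Let $X\subset\mathbb R^d$ be a nonempty finite set with responses $y$, and let $d\ge d_0$. Fix $2\le\ell\le|X|$, and let $h(x)$ be half the distance from $x$ to its $\ell$th nearest data point. This function is positive and 1-Lipschitz. Choose a point $x_U$ in each patch. Let $\mu_U$ be any model that interpolates the $\ell$ nearest neighbors of $x_U$, such as Gaussian KRR with ridge parameter zero.

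**Corollary 4.6.** *The blend $\mu$ interpolates $(X,y)$ exactly, and each query uses at most $d+1$ models of $\ell$ points each. Suppose also that each $\mu_U$ is $L$-Lipschitz on $U$, and that $|\mu_U-f|\le\beta h$ on $U$ for a common continuous function $f$. Then $\mu$ is $(L+2\beta K_d\sqrt d)$-Lipschitz.*

*Proof.* By Theorem 4.5(a), every data point in $U$ is among the $\ell$ nearest neighbors of $x_U$. So every model active at a data point returns its response.

Now take $x,x'$ near a point $x_0$. In $\mu(x)-\mu(x')$, the shared masses $\min(p_U(x),p_U(x'))$ contribute at most $L|x-x'|$. The remaining masses have equal totals at $x$ and at $x'$. Subtracting $f(x_0)$ from all models shows that they contribute at most $(\beta h(x_0)+o(1))\|p(x)-p(x')\|_1$. □

With constant local models, no hypothesis on the models is needed.

**Corollary 4.7.** *For $d\ge d_0$ and every nonempty finite $X\subset\mathbb R^d$, there is an interpolation rule whose weights depend only on $X$ and which has the following properties. Each prediction is a convex combination of at most $d+1$ responses, all at data points within $2\,\mathrm{dist}(x,X)$ of the query $x$. For $L$-Lipschitz responses in any normed space, the interpolant is $12K_d\sqrt d\,L$-Lipschitz.*

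*Proof.* Use $h=\frac12\mathrm{dist}(\cdot,X)$. Choose $x_U\in U$, and let $m_U$ be a data point nearest to $x_U$. Put $\mu_U=y(m_U)$, and set $\mu=y$ on $X$.

For $x\in U$, Theorem 4.5(a) gives $|x-m_U|\le4h(x)$. So the responses active near $x$ are within $6Lh(x)+o(1)$ of the response nearest to $x$. Thus $\mathrm{Lip}_x\mu\le12K_d\sqrt d\,L$ off $X$. Also $\|\mu(x)-y(x')\|\le3L|x-x'|$ for $x'\in X$, which handles segments that meet $X$. □

Up to the factor $K_d$, this matches the Euclidean extension bound of Lee and Naor (2005), while reading only $d+1$ responses per query.

### 4.3 Optimality

Both lower bounds are standard. We include their short proofs.

**Lemma 4.8.** *Let $(p_j)$ be a countable partition of unity on $\mathbb R^d$ with supports of diameter at most 1, and suppose it is $L$-Lipschitz as a map into $\ell_1$. Then some point has at least $d+1$ nonzero weights, and $L\ge\sqrt{2d/\pi}$.*

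*Proof.* The first claim is Lebesgue's covering theorem, applied to a large cube.

For the second, choose $c_j$ in the support of $p_j$, and put $V(x)=\sum_jp_j(x)(c_j-x)$. Then $|V|\le1$, and $\mathrm{div}\,V\le\sum_j|\nabla p_j|-d$ almost everywhere. Averaging the inequality $\sum_j|\langle\nabla p_j,e\rangle|\le L|e|$ over a standard Gaussian $e$ gives $\sum_j|\nabla p_j|\le L\sqrt{\pi d/2}$. The mean of $\mathrm{div}\,V$ over large balls tends to zero, so $d\le L\sqrt{\pi d/2}$. □

Thus, at unit bandwidth, the optimal Lipschitz constant with $d+1$ active models is $d^{1/2+o(1)}$.

## 5 Discussion

**The price of few models.** Using the minimum number of active models costs at most a subpolynomial factor in the stability of the weights. This holds at every query and for every 1-Lipschitz bandwidth.

**Computation.** The construction uses exponentially large nets, and we have made no attempt to keep $d_0$ small. Finding such weights efficiently remains open.

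**Other limits.** We do not know whether $K_d$ can be replaced by a constant. The weights are Lipschitz, but need not be differentiable or reproduce linear functions. They are not barycentric coordinates, so the conjecture of Choudhary et al. (2020) is not settled here.

## A Proofs for the Choice of Sites

**The scale function.** Write $h=\sum_{j\in\mathbb Z}\min((h-2^j)_+,2^j)$. Convolve the $j$th term with a smooth probability density supported in $B(0,2^j/20)$ whose gradient has $L^1$ norm at most $Cd2^{-j}$. Near any point, only boundedly many terms are nonconstant, and these have $2^j\asymp h$. The resulting sum $\tilde h$ satisfies $h/2\le\tilde h\le2h$, $|\nabla\tilde h|\le C$ and $\|D^2\tilde h\|\le Cd/h$. Then $\sigma=\tilde h/(\sqrt d\,\Lambda^{20})$ satisfies (1).

*Proof of Lemma 4.1.* Draw the pairs $(a,G_a)$ of each color from independent Poisson processes with intensity $e^{-G}\,da\,dG$.

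Fix a point $x_0$, and consider the sites with $|\xi_a(x_0)|\le R$. In each color, their ordered scores are $\text{const}-\log E_j$, where $E_1<E_2<\cdots$ are unit-rate Poisson arrivals. Their offsets are independent of the scores, and are independent standard Gaussians conditioned on $|\xi|\le R$. Call the best $d^2$ of these sites in each color *leading*. The joint law of the leading offsets is at most twice the unconditioned Gaussian law. Let $Z_t=\sum_j(E_1/E_j)^2$, computed in color $t$.

We claim that the following hold except with probability $e^{-cd\Lambda^2}$.

1. $\sum_tZ_t\le d\Lambda^2$.
2. For every choice of one leading site $a_t$ per color, the matrix with rows $\xi_{a_t}(x_0)$ has norm at most $R/2$, and $\sum_t(|\xi_{a_t}(x_0)|-\sqrt d)^2\le R^2$.
3. For every full pairing of leading sites, the matrix with rows $\xi_{a_t}(x_0)-\xi_{b_t}(x_0)$ has at most $\nu$ singular values below $\lambda$.

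For item 1, conditioning on $E_1$ gives
$$\mathbb Ee^{Z_t/4}=e^{1/4}\,\mathbb E\exp\Big(E_1\int_1^\infty(e^{1/(4s^2)}-1)\,ds\Big)\le e^{1/4}\,\mathbb Ee^{E_1/2}<3,$$
and Markov's inequality applies. Items 2 and 3 involve only $e^{Cd\Lambda}$ choices of ranks, so it suffices to treat one choice. Item 2 then follows from Gaussian concentration.

For item 3, it suffices to treat a standard Gaussian $(d+1)\times d$ matrix $A$. Delete $q=\lfloor\nu/4\rfloor$ columns to obtain $A'$. The inverse Wishart formula gives $\mathbb E\,\mathrm{tr}(A'^TA')^{-1}=(d-q)/q$. So with probability at least $1/2$, the matrix $A'$ has at most $8\lambda^2d/q\le q$ singular values below $2\lambda$. By interlacing, $A$ then has at most $\nu/2$. Any matrix violating item 3 is at Frobenius distance at least $\lambda\sqrt{\nu/2}$ from every such $A$. By concentration, a violation has probability at most $e^{-\lambda^2\nu/4}$, which proves the claim.

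Take a maximal net with local spacing $\sigma/d^2$. The event at a net point depends only on sites within $R\sigma$ of it, so it is independent of all but $e^{Cd\Lambda}$ others. By the local lemma, items 1–3 can be made to hold at all net points. Now let $x$ be arbitrary, with nearby net point $x_0$.

*(a)* Leading sites have $|\xi_a(x_0)|\le R/2$, so they are eligible at $x$. By (2), a contender at $x$ scores within 3 of the best site of its color at $x_0$. By item 1, there are at most $e^6d\Lambda^2$ such sites. In particular, all contenders at $x$ are leading at $x_0$, and (a) follows.

*(b)* On $B(x_0,2\sigma(x_0))$, the norm of each leading offset changes by at most 3. So item 2 gives $\|(|\xi_{a_t}|^2-d)_t\|_2\le CR^2$ there. By (1) and (2), the map $(s_{a_t})_t$ has derivative of norm at most $CR/\sigma$ on this ball. Moreover, $\sigma(x)DF_I$ differs by at most $C\sqrt d\,\Lambda^{-18}$ from the matrix $A$ with rows $\xi_{a_t}(x_0)-\xi_{b_t}(x_0)$. Complete $I$ to a full pairing and apply items 2 and 3. Deleting at most $\nu$ rows creates at most $\nu$ further singular values below $\lambda$.

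*(c)* Let $(a_t)$ be contenders, one per color, at some $x'\in B(x,\sigma(x)/\Lambda)$. Let $D_t$ be the amount by which $a_t$ trails the best site of its color at $x_0$. That best site is eligible at $x'$. Apply the derivative bound from (b) to both selections of sites, each at its own net point. This gives
$$\sum_tD_t\le2(d+1)+C\sqrt d\,R/\Lambda\le Cd.$$
The sum of $e^{-2\sum_tD_t}$ over all selections is $\prod_tZ_t\le\Lambda^{2(d+1)}$. So there are at most $\Lambda^{Cd}$ such selections. A pairing is determined by two selections that agree on its omitted colors. □

## B Proofs for the Perturbation

We first record two small-ball estimates. Every $k$-dimensional subspace of $\mathbb R^N$ has a basis that restricts to the identity on some $k$ coordinates and has all entries in $[-1,1]$. To see this, choose a maximal minor and use Cramer's rule.

**(F1)** If $Y\in\mathbb R^N$ has independent coordinates with densities at most 1, and $\Pi$ is an orthogonal projection of rank $k$, then $\Pr(|\Pi Y|\le\epsilon)\le(2\sqrt N\epsilon)^k$. Indeed, test $Y$ against such a basis of the range of $\Pi$, and condition on the other $N-k$ coordinates.

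**(F2)** A $(d+1)\times d$ matrix whose entries are independent with densities at most 1 has $q$ singular values at most $\epsilon$ with probability at most $d^q(2(d+1)\epsilon)^{q(q+1)}$. Indeed, such a basis of the corresponding singular subspace exhibits $q$ columns, each within $\sqrt d\,\epsilon$ of the span of the other $d-q$. Condition on those $d-q$ columns and apply (F1).

*Proof of Lemma 4.2.* Say that the scores have property $\mathcal P(n,\rho,\kappa)$ if

1. every $\rho$-tie $x$ has $|N(x,\rho)|<2(d+1)+n$;
2. for every full pairing $I\subseteq N(x,\rho)$, the matrix $\sigma(x)DF_I(x)$ has at most $n$ singular values below $\kappa$;
3. $\sigma^2\|D^2s_a\|\le1/\rho$ wherever $a$ is eligible.

The original scores have $\mathcal P(\lceil d\Lambda^3\rceil,d^{-3},1)$. Let $\tau=d^{-C_1}$, where $C_1$ is a large absolute constant. For $n\ge1$, one round of perturbation will produce $\mathcal P(n',\rho',\kappa')$, where
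$$\alpha=\kappa\tau,\qquad\ell=\alpha\rho,\qquad n'=\lfloor n/2\rfloor,\qquad\rho'=\alpha\ell\tau,\qquad\kappa'=\alpha\tau.$$
Put $q=n'+1$, so that $q\le n\le2q-1$. Below, $W$ denotes a power $d^C$ whose exponent may change but never depends on $C_1$.

**The random perturbation.** For each integer $j$, take the $d+1$ cubical grids of side $\ell2^j$ that are shifted along the diagonal by multiples of $1/(d+1)$ of a side. Keep a cube $Q$, with center $c_Q$, if $\sigma(c_Q)/2\le2^j\le4\sigma(c_Q)$. Let $\chi_Q$ be a product of smooth one-dimensional bumps that is supported in $Q$ and equals 1 at distance at least $\mathrm{side}(Q)/(8d)$ from the boundary.

Each point lies in $O(d)$ kept cubes. For fixed $j$, each of its coordinates is closer than $\ell2^j/(2d+2)$ to a wall in at most one of the grids. Hence for every $x$, some $\chi_Q$ equals 1 on $B_x:=B(x,\ell\sigma(x)/(8d))$.

Add to $s_a$ the function
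$$\alpha\ell\sum_Q\chi_Q(x)\Big(\gamma_{a,Q}+\frac{\langle\eta_{a,Q},x-c_Q\rangle}{\mathrm{side}(Q)}\Big),$$
where all coordinates of all $\gamma_{a,Q}$ and $\eta_{a,Q}$ are independent and uniform on $[-1,1]$. In units where $\sigma=1$, its value, gradient and Hessian are bounded by $W\alpha\ell$, $W\alpha$ and $W\alpha/\ell$. In particular, the new item 3 holds.

Every new $\rho'$-tie belongs to the set $Z$ of old $W\alpha\ell$-ties. Choose a maximal subset $\mathcal N\subseteq Z$ with local spacing $\ell\sigma/(16d)$. The balls $B_{x_0}$ with $x_0\in\mathcal N$ cover $Z$. The bad event at $x_0$ is that the new item 1 or item 2 fails somewhere in $B_{x_0}$.

**Local geometry.** Rescale so that $\sigma(x_0)=1$, and let $B^*=B(x_0,W\ell)$. By (2), a site with old deficit at most $W\alpha\ell$ somewhere in $B^*$ belongs to $N(x_0,\rho)$. By item 1, that set has at most $W^n$ subsets $N'$ containing at least two sites of each color.

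Fix such an $N'$ and a reference site in each color. Let $F$ list the old score differences between the other sites of $N'$ and their references. Let $A=DF(x_0)$, with singular values $\lambda_i$. The rows of $A$ include those of a full pairing, so the number $k$ of indices with $\lambda_i<\kappa$ is at most $n$. Call these directions *soft*.

On $B^*$, item 3 shows that $DF$ is within $W\alpha$ of $A$, and that $F$ is within $W\alpha\ell$ of its linearization. Let $E\subseteq B^*$ be the set where all sites of $N'$ have old deficit at most $W\alpha\ell$. In the right singular basis of $A$, the set $E$ lies in a box with sides
$$W\min(\ell,\ \alpha\ell/\lambda_i).$$
The sides that are not soft have length at most $W\tau\ell$.

Cutting each soft side into $W$ parts shows that $E$ contains at most $W^n$ points of $\mathcal N$. These sets $E$ cover $Z\cap B^*$. So each bad event shares random variables with at most $W^n$ others.

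For the probability bounds, instead cut each soft side into $\lceil1/\tau\rceil$ parts. This gives at most $(2/\tau)^k$ cells, each of diameter at most $W\tau\ell$. In each cell that meets $E\cap B_{x_0}$, fix a point of that intersection. Condition on all variables except those attached to the non-reference sites of $N'$ and to one cube with $\chi_Q=1$ on $B_{x_0}$. Write $F'$ for the perturbed $F$.

**Failure of item 1.** We may take $|N'|=2(d+1)+n'$. Then $F'$ has $d+q$ coordinates, and $|F'|\le W\alpha\ell\tau$ somewhere in $E\cap B_{x_0}$. Let $\Pi$ project onto the orthogonal complement of the images under $A$ of the non-soft directions. Its rank is $q+k$.

Across a cell, both $\Pi Ax$ and $F'(x)-Ax$ vary by at most $W\alpha\ell\tau$. So $|\Pi F'|\le W\alpha\ell\tau$ at one of the fixed points. There, the coordinates of $F'$ are independent with densities at most $1/(\alpha\ell)$. By (F1), the probability is at most
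$$(2/\tau)^k(W\tau)^{q+k}\le(W\tau)^q.$$

**Failure of item 2.** Here $N'$ is a full pairing. The derivative $DF'$ varies by at most $W\alpha\tau$ across a cell. So at one of the fixed points, it has $q$ singular values at most $W\alpha\tau$. Its entries are independent with densities at most $1/\alpha$. By (F2) and $k\le2q-1$, the probability is at most
$$(2/\tau)^kd^q(W\tau)^{q(q+1)}\le(W\tau)^{q^2-q+1}\le(W\tau)^q.$$
Here we used $q(q+1)\le2(q^2-q+1)$.

**Iteration.** After summing over $N'$, each bad event has probability at most $(W\tau)^q$ and depends on at most $W^q$ others. For $C_1$ large, the local lemma completes the round.

After $i$ rounds, $\kappa=\tau^{2i}$ and $\log(1/\rho)\le C(i+1)^2\Lambda$. After $O(\Lambda)$ rounds, $n=0$, and item 1 then says that there are no $\rho$-ties. This proves (a).

Already after $O(\log\Lambda)$ rounds, $n\le\nu$. All later rounds together change deficits by at most $W\alpha\ell\le\rho/2$, with the parameters of that stage. So (b) holds with $\bar\rho=\rho/2$. Summing the bounds on the values and gradients of the perturbations gives the bounds on $\beta_a$. □

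## C Proofs for the Slowing Map

We prove Lemma 4.4. We may assume $M\le1/\epsilon$, since otherwise the identity map works. We may also replace $S$ by a maximal subset with local spacing $\epsilon r$, which affects only the constant.

Write $x=(z,v)$, with *horizontal* part $z\in\mathbb R^{2m}$ and *vertical* part $v\in\mathbb R^{d-2m}$. We first make $S$ locally a graph over $z$. We then slow down $z$, and finally $v$.

### C.1 Making the Set Locally a Graph

Let $\vartheta=\Lambda^{-20}$. Call two distinct points of $S$ a *close pair* if their distance is at most $\vartheta$ times the smaller of their values of $r$. Write $z=(\pi_1x,\pi_2x)$ with both parts in $\mathbb R^m$.

Let $\psi(t)=\cos(\pi t/2)$ on $[-1,1]$, and zero elsewhere. Let $\Xi_x\in L^2(\mathbb R^d)$ be the normalized product of $d$ copies of $\psi$, centered at $x$ and dilated by $\vartheta r(x)$. For $|x-x'|\le\sqrt d\,r(x)$ and $D=|x-x'|/(\vartheta r(x))$,
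$$\|\Xi_x-\Xi_{x'}\|\le CD,\qquad0\le\langle\Xi_x,\Xi_{x'}\rangle\le e^{-cD^2}.\tag{4}$$
For more distant points, the supports are disjoint.

To see the first bound, note that derivatives of different factors are orthogonal. Translation therefore has speed $C/(\vartheta r)$. Dilation has speed $C\sqrt d/(\vartheta r)$, and this is offset by the Lipschitz bound on $r$. For the second bound, comparing the means of the squares of two overlapping one-dimensional bumps shows that their $L^2$ distance is at least $c|x_i-x_i'|/(\vartheta r)$. Now multiply the inner products over the coordinates.

Let $\Gamma(x)\in\mathbb R^m$ have independent centered Gaussian coordinates, each with covariance $\langle\Xi_x,\Xi_{x'}\rangle/m$. Put $f_1=\vartheta^2r\,\Gamma$ on $S$. A close pair *fails* if
$$|\pi_1(x-x')+f_1(x)-f_1(x')|\le c_1\vartheta M^{-2}|x-x'|,$$
where $c_1$ is a small absolute constant. With $J=\lceil\Lambda^6\rceil$, consider two bad events at each $x\in S$.

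1. Either $|\Gamma(x)|>\Lambda^4$, or $|\Gamma(x)-\Gamma(x')|>\Lambda^4\|\Xi_x-\Xi_{x'}\|$ for some $x'\in S\cap B(x,r(x))$.
2. The ball $B(x,r(x))$ contains $J$ failed pairs at mutual distances at least $\Lambda^3\vartheta r(x)$.

The first event has probability at most $2M^me^{-cm\Lambda^8}\le e^{-d\Lambda^2}$.

For the second, (4) shows that each coordinate of $f_1(x)-f_1(x')$ over a close pair has standard deviation at least $c\vartheta|x-x'|/\sqrt m$. The correlations between the $J$ increments are at most $C\epsilon^{-2}e^{-c\Lambda^6}\le1/(2J)$, so their correlation matrix is at least $I/2$. Bounding their joint density shows that $J$ given pairs all fail with probability at most $(Cc_1M^{-2})^{mJ}$. There are at most $M^{2mJ}$ choices of pairs. So the event has probability at most $e^{-mJ}\le e^{-d\Lambda^2}$.

Each event depends on at most $(Cd)^dM^m\le e^{Cd\Lambda}$ others. The local lemma lets us avoid them all. Then $f_1$ is $C\Lambda^4\vartheta$-Lipschitz on $S$, and $|f_1|\le\Lambda^4\vartheta^2r$.

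We now repair the failed pairs. Link two of them if they are within $\vartheta r$ of each other. Each resulting cluster lies in $B(x_c,r(x_c)/2)$, where $x_c$ is any of its points. Otherwise a chain leaving this ball would produce the second bad event, because $J\Lambda^3\vartheta=o(1)$.

A cluster thus has at most $M^{2m}$ pairs. Choose an $m\times d$ matrix $A_c$ of norm at most $C\Lambda^2$ such that, for each of these pairs,
$$|(\pi_2+\vartheta^2A_c)(x-x')|\ge c_1\vartheta^2M^{-2}|x-x'|.$$
A Gaussian matrix with entries of variance $1/m$ works with positive probability, by the same density bound. Put $f_2(x)=\vartheta^2A_c(x-x_c)$ on the cluster. Different clusters are $\vartheta r$ apart, so $f_2$ is $C\Lambda^2\vartheta$-Lipschitz.

Extend $f_1$ and $f_2$ by Kirszbraun's theorem, and truncate each radially at norm $\vartheta r(x)$. The map $\Phi=\mathrm{id}+(f_1,f_2,0)$ is then a 2-bi-Lipschitz homeomorphism. Conjugating by $\Phi$ and replacing $r$ by $\vartheta r/100$ costs a factor $\Lambda^C$ in the lemma. So we may assume that, with $K_0=(M\Lambda)^C$, the points $x_i=(z_i,v_i)$ of $S$ satisfy
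$$|x_i-x_j|\le20\,r(x_i)\quad\Longrightarrow\quad|x_i-x_j|\le K_0|z_i-z_j|.\tag{5}$$

### C.2 Slowing the Horizontal Coordinates

**One twist.** For $n=Cm$, there is an $n\times2m$ matrix $V$ with $V^TV=I$ in which any $c_0n$ rows form a matrix of norm at most $1/10$. To obtain it, take a Gaussian matrix, bound the norms of its row submatrices by a union bound, and orthonormalize its columns.

Fix an amplitude $s$ and a frequency $\omega$. Put $\Theta(z)=\omega\sqrt n\,Vz$. For $y\in\mathbb C^n$, let $[y]$ be its coordinatewise projection onto the disc of radius $s/\sqrt n$. With exponentials and products taken coordinatewise, define
$$\zeta(z)=\frac s{\sqrt n}e^{i\Theta(z)},\qquad H(z,y)=\frac1{s\omega}V^T\,\mathrm{Im}\big(e^{-i\Theta(z)}[y]\big).$$
Then $|\zeta|=s$, $\|D\zeta\|=s\omega$ and $|H|\le1/\omega$. The map $H$ is $1/(s\omega)$-Lipschitz in $y$. Also
$$\partial_zH=-V^T\mathrm{diag}(b_j)V,\qquad b_j=\frac{\sqrt n}s\,\mathrm{Re}\big(e^{-i\Theta_j}[y]_j\big)\in[-1,1].$$
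If $|y-\zeta(z)|\le c_2s$, then $\sum_j(1-b_j)^2\le c_2^2n$. For a small absolute constant $c_2$, at most $c_0n$ indices then have $1-b_j>1/50$. Consequently
$$|y-\zeta(z)|\le c_2s\quad\Longrightarrow\quad\|I+\partial_zH\|\le\tfrac1{50}+\tfrac2{100}<\tfrac1{16}.\tag{6}$$
The *twist* is the map $(z,y)\mapsto(z+H(z,y),\ y-\zeta(z))$. When its second output is small, its first output is insensitive to $z$.

**An offset from $S$.** On each vertical disc $\{z=z_i,\ |v-v_i|\le2r(x_i)\}$, define $Y_0=v-v_i$. This is well defined and $CK_0$-Lipschitz on the union of the discs. For points within $r$ of each other, this follows from (5). For other points, it follows from the bound on $|Y_0|$. Extend $Y_0$ to a $K_1$-Lipschitz map on $\mathbb R^d$, where $K_0\le K_1\le CK_0$.

**Handling the variation of $r$.** For $e\in\{0,1\}$, let $t_e(x)$ be the distance from $\log_2r(x)$ to $e+2\mathbb Z$. Let $r_e(x)$ be 2 raised to the nearest element of $e+2\mathbb Z$. Thus $t_0+t_1=1$ and $r/2\le r_e\le2r$, and $r_e$ is locally constant where $t_e<1$.

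Let $\psi_e$ decrease linearly from 1 to 0 as $t_e$ runs through $[0.6,0.7]$. Let $\psi_e'$ do the same on $[0.8,0.9]$. Both have local Lipschitz constant at most $1/r$. At every point, $\psi_0=1$ or $\psi_1=1$.

**Repeated twists.** Choose $T\le C\log(1/\epsilon)$ with $2^{-T}K_0d^3\le\epsilon$. The vertical space contains $B\asymp d/m$ disjoint coordinate blocks isometric to $\mathbb C^n$. Step $l\in\{1,\dots,T\}$ uses the parity $e=l\bmod2$, and it uses block $l\bmod B$ for the $q_l$th time, where $q_l=\lceil l/B\rceil$. Set $Q=q_T$, $\gamma=c_2/32$ and
$$\delta=\frac{c_2\gamma^Q}{400K_1\sqrt B},\qquad L_q=\frac{100^qK_1}\delta,$$
$$s_l=\frac{\gamma^{q_l}r_e}{8\sqrt B},\qquad\bar s_l=\frac{c_2\gamma^{q_l}r}{16\sqrt B}\le c_2s_l,\qquad\omega_l=\frac{2^{l+2}L_{q_l}}{s_l}.$$

Start with the horizontal value $Z_0=z$ and the vertical offset $Y_0(x)$. If the block used at step $l$ currently has value $y$, update the horizontal value and that block by
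$$Z_l=Z_{l-1}+\chi_l\psi_eH(Z_{l-1},y),\qquad y_l=y-\chi_l\psi_e'\,\zeta(Z_{l-1}),$$
with amplitude $s_l$ and frequency $\omega_l$. All scale functions are evaluated at the original point $x$.

The gate $\chi_l$ switches the step off if an earlier step missed its target. Put $\Delta_l=\max_{j<l}|y_j|/\bar s_j$, with $\Delta_1=0$. Let $\chi_l$ decrease linearly from 1 to 0 as $\Delta_l$ runs from $1-\frac l{2T}$ to $1-\frac{l-1/2}{2T}$.

Let $Y$ be the final vertical offset, and define
$$P_{\rm hor}(x)=(Z_T,\ v+Y-Y_0).$$
This moves $z$ by at most $\delta r$ and $v$ by at most $r/4$.

**Lipschitz bounds.** Call $x$ *$l$-good* if $\Delta_{l+1}(x)<1-\frac l{2T}$. Then $\chi_1,\dots,\chi_l$ equal 1 near $x$, and (6) applies at each of these steps for which $\psi_e(x)>0$.

We claim that at such a point $\mathrm{Lip}_xZ_j\le8\cdot2^{-j}$ for $j\le l$, and that a block used $q$ times so far has local Lipschitz constant at most $L_{q+1}$. Argue by induction on $j$. The choice of $\omega_j$ gives
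$$\mathrm{Lip}_xZ_j\le\big(1-\tfrac{15}{16}\psi_e(x)\big)\,\mathrm{Lip}_xZ_{j-1}+2^{-j}.$$
Of any two consecutive multipliers, at least one equals $1/16$. Summing the recurrence therefore gives $8\cdot2^{-j}$. The updated block has local Lipschitz constant at most
$$L_{q_j}+s_j\omega_j\cdot16\cdot2^{-j}+1\le66L_{q_j}.$$
This proves the claim.

For an arbitrary $x$, take the largest $l\le T$ for which $x$ is $l$-good. All gates $\chi_j$ with $j\ge l+2$ vanish near $x$. Step $l+1$, if there is one, is controlled by the claim and the global bounds on $H$ and $\zeta$. Its gate has local Lipschitz constant at most $CTL_{Q+1}/\bar s_T$, and it moves points by at most $r$. Since $Q\le1+C(m/d)\log(1/\epsilon)$, we obtain at every $x$
$$\mathrm{Lip}_xP_{\rm hor}\le K_2:=CT\sqrt B\,\gamma^{-Q}L_{Q+1}\le(M\Lambda)^C\epsilon^{-Cm/d}.\tag{7}$$

**Near $S$, every step succeeds.** Let $O=\{x:\mathrm{dist}(x,S)<\delta r(x)\}$, and suppose $P_{\rm hor}(x)\in O$. Then $P_{\rm hor}(x)$ is within $2\delta r(x)$ of some $x_i\in S$, so $|z-z_i|\le3\delta r$ and $|v-v_i|\le r$. Comparing $x$ with the point $(z_i,v)$ of the disc at $x_i$ gives $|Y_0(x)-(v-v_i)|\le3K_1\delta r$. Hence
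$$|Y|\le5K_1\delta r<\bar s_T/4.$$
After step $j$, later steps move its block by at most $\bar s_j/4$ in total. So $|y_j|<\bar s_j/2$ for every $j$, and $x$ is $T$-good. We conclude that
$$P_{\rm hor}(x)\in O\quad\Longrightarrow\quad\mathrm{Lip}_xZ_T\le8\cdot2^{-T}.\tag{8}$$

### C.3 Slowing the Vertical Coordinates

For $x=(z,v)\in O$, let $S_x=S\cap B(x,r(x))$ and $D=\min_{x_i\in S_x}|z-z_i|$. Following Johnson et al. (1986), we average with a high power of the weights. Define
$$\bar v=\frac{\sum_{x_i\in S_x}a_i^{p}\,v_i}{\sum_{x_i\in S_x}a_i^{p}},\qquad a_i=\Big(2-\frac{|z-z_i|}D\Big)_+,\qquad p=d^2.$$
If $z=z_i$ for some $x_i\in S_x$, put $\bar v=v_i$.

By (5) and $\delta\le1/(100K_0)$, every point of $S_x$ with $|z-z_i|\le3\delta r$ lies within $r/2$ of $x$. So locally $D$ and $\bar v$ depend only on $z$. Also by (5),
$$|\bar v-v_i|\le3K_0|z-z_i|\qquad\text{for all }x_i\in S_x.\tag{9}$$
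We have $\max_ia_i=1$ and $|S_x|\le d^d$, so Hölder's inequality gives $\sum_ia_i^{p-1}\le2\sum_ia_i^p$. Moreover $|\nabla a_i|\le3/D$, and $|v_i-\bar v|\le6K_0D$ whenever $a_i>0$. It follows that $\bar v$ is locally $CK_0d^2$-Lipschitz. At $D=0$, this follows from (9).

Put $\eta=\delta/(10K_0)$, and on $O$ define
$$P_{\rm ver}(x)=\big(z,\ \bar v+\varphi\cdot(v-\bar v)\big),$$
where
$$\log\varphi=(\log\epsilon)\,\min\Big\{1,\Big(2-\frac{2D}{\eta r}\Big)_+\Big\}\Big(1-\frac{|v-\bar v|}{\eta r}\Big)_+.$$
This map moves points by at most $\eta r$. By (9), it differs from the identity only within $\delta r/2$ of $S$. So we may extend it by the identity outside $O$. On $O$, its local Lipschitz constants are at most $CK_0d^2\Lambda^4$ in $z$ and $C\Lambda^4\varphi$ in $v$.

We claim that
$$\varphi\le C\epsilon+\frac{CK_0\Lambda^4}{\eta r}\,\mathrm{dist}(P_{\rm ver}(x),S).\tag{10}$$
The point of $S$ nearest to $P_{\rm ver}(x)$ belongs to $S_x$. There are three cases.

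- If $D\ge\eta r/2$, then the distance in (10) is at least $\eta r/2$, while $\varphi\le1$.
- If $D<\eta r/2$ and $|v-\bar v|\le\eta r\Lambda^{-4}$, then $\varphi\le e\epsilon$.
- Otherwise, (9) gives $\varphi|v-\bar v|\le4K_0\,\mathrm{dist}(P_{\rm ver}(x),S)$, and $|v-\bar v|>\eta r\Lambda^{-4}$.

This proves (10).

Finally, let $P=P_{\rm ver}\circ P_{\rm hor}$. It moves $x$ by at most $r(x)$. If $P_{\rm hor}(x)\notin O$, then $\mathrm{Lip}_xP\le K_2$ and $\mathrm{dist}(P(x),S)\ge\delta r(x)/2$. If $P_{\rm hor}(x)\in O$, then (7) and (8) give
$$\mathrm{Lip}_xP\le CK_0d^2\Lambda^4\,2^{-T}+C\Lambda^4\varphi K_2\le\epsilon+C\Lambda^4K_2\,\varphi,$$
where $\varphi$ is evaluated at $P_{\rm hor}(x)$. Each of $K_0$, $K_2$, $1/\delta$ and $1/\eta$ is at most $(M\Lambda)^C\epsilon^{-Cm/d}$. Together with $\varphi\le1$ and (10), this proves Lemma 4.4 in both cases. □
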